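# Online Forgetting in Linear Regression: Optimal Regret on Every Context Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data retention rules can force a regression model to predict from its last $s$ observations only. Li, Wang and Cheng bounded the regret of this *First In First Delete* (FIFD) scheme for i.i.d. contexts under an eigenvalue condition. We remove both restrictions. In their model, we obtain the optimal leading term $\sigma^2dT/s$ with high probability, and we pay for the confidence level only once. For adaptively chosen contexts, we show that sliding-window least squares and ridge regression can incur regret of order $d^2T/s$. We then give an algorithm, `FIFD-Sandwich Ridge`, whose regret on every adaptive sequence is controlled by a constant times the elliptical potential of a window of length $s/3$. The guarantee extends to arbitrary bounded responses. On every fixed context sequence, the same potential is a lower bound for all algorithms with memory $s/3$. Against the potential of the full window, the algorithm loses a factor $\log s$, and this loss is unavoidable.

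## 1 Introduction

Privacy laws such as the GDPR let people limit how long their data may be used. A model trained on a stream under such a limit must discard each observation after a fixed time, along with everything computed from it. Li, Wang and Cheng [1] formalized this for linear regression as the FIFD scheme, in which each prediction uses only the last $s$ observations.

For i.i.d. contexts in $\mathbb R^d$, their main theorem bounds the regret of sliding-window least squares by $O(\sigma\zeta T\sqrt{(d/s)\log(2d/\delta)})$. They prove a similar bound for ridge regression. The factor $\zeta$ grows with the inverse of the smallest eigenvalue of the gram matrices in memory, and for least squares it is infinite as soon as one window loses rank. They leave lower bounds open.

Three other lines of work give better bounds for this problem.

- *Batch theory.* For i.i.d. contexts of norm at most $L$, Mourtada and Rosasco [2] give expected regret $O((\sigma^2d+L^2\|\theta_\star\|^2)T/s)$. Applying high-probability bounds such as [3] to each window puts $\log(T/\delta)$ into the coefficient of $T/s$.
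- *Confidence ellipsoids.* For adaptive contexts, the analysis used in sliding-window bandits [4, 5, 6] multiplies an elliptical potential by a squared radius of order $d\log s+\log(T/\delta)$. This gives $\tilde O(d^2T/s)$.
- *Restarts.* Foster and Hart [7] showed that small average regret is possible with finite recall on arbitrary bounded data. Restarting the Vovk–Azoury–Warmuth forecaster [8, 9] every $s$ rounds, a folklore device discussed in [10], gives $O((dT/s)\log s)$. It pays the logarithm even on well-conditioned i.i.d. data.

Immorlica et al. [11] study a different model, where the learner chooses which recent points to retain and can thereby encode older data.

**Our Contribution.** Let $\mathcal L_T(w)$ denote the elliptical potential of a window of length $w$ (Definition 1).

1. In the model of [1], with no eigenvalue condition, we prove the high-probability bound
$$(1+\eta)\sigma^2dT/s+C_\eta\big(L^2\|\theta_\star\|^2T/s+\sigma^2\log(2/\delta)\big)$$
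for every $\eta>0$ (Theorem 1). All three terms are necessary, and the leading constant is optimal (Proposition 1).

2. With adaptive contexts, both algorithms of [1] can incur regret $\Omega(d^2T/s)$ (Theorem 2). The extra factor $d$ in the ellipsoid analysis therefore cannot be removed without changing the algorithm.

3. Our main result, Theorem 3, gives an algorithm with regret
$$O\big(\sigma^2\mathcal L_T(\lfloor s/3\rfloor)+L^2\|\theta_\star\|^2\lceil T/s\rceil+\sigma^2\log(2/\delta)\big)$$
for all adaptive contexts. The potential is multiplied by an absolute constant instead of a confidence radius. Up to constants, this bound is never larger than the restart bound, and it saves the factor $\log s$ in the long run on i.i.d. or well-conditioned contexts. A version holds for arbitrary bounded responses (Corollary 1).

4. Theorem 4 gives a matching lower bound on every fixed context sequence, for algorithms with memory $\lfloor s/3\rfloor$. It also shows that at equal memory the best possible factor is $\Theta(\log s)$, which our algorithm attains.

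**Notation.** We write $\|v\|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$, and $\preceq$ is the semidefinite order. For a penalty $\lambda$, let $\Phi_{[u,v]}=\lambda I+\sum_{t=u}^vx_tx_t^\top$. We set $(x_t,y_t)=(0,0)$ for $t\le0$.

## 2 Statistical Data Deletion Problem

In round $t$ the learner sees a context $x_t\in\mathbb R^d$ with $\|x_t\|\le L$, predicts $\hat y_t$, and then observes
$$y_t=\langle x_t,\theta_\star\rangle+\epsilon_t .$$
An algorithm has *memory $s$* if $\hat y_t$ is a function of $t$, $x_t$ and $(x_i,y_i)_{t-s\le i<t}$. Its cumulative regret is
$$R_{T,s}=\sum_{t=s+1}^T(\hat y_t-\langle x_t,\theta_\star\rangle)^2 .$$
We write $R_T\ge R_{T,s}$ for the same sum started at $t=1$. We use two assumptions. The first is the model of [1], and the second is weaker.

**Assumption 1** (I.I.D. Contexts). The contexts are i.i.d. The noise variables are independent of each other and of the contexts, and $\mathbb Ee^{\alpha\epsilon_t}\le e^{\alpha^2\sigma^2/2}$ for all real $\alpha$.

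**Assumption 2** (Adaptive Contexts). For some filtration $(\mathcal F_t)$, $x_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\alpha\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2\sigma^2/2}$ for all real $\alpha$.

We measure the difficulty of a context sequence by the logarithmic form of the sliding-window potential of [5, 6].

**Definition 1** (Window Potential).
$$\mathcal L_T(w)=\sum_{t=1}^T\log\big(1+x_t^\top\Phi_{[t-w,t-1]}^{-1}x_t\big).$$

**Remark.** The algorithms of [1] do not use the index $t$. Ours use it only to locate block boundaries, and Appendix F removes this dependence.

## 3 FIFD-Block Ridge

This section treats the i.i.d. model. Section 3.4 shows what goes wrong with sliding windows outside it.

### 3.1 FIFD-Block Ridge Algorithm

Fix an integer $n\ge2$ and set $\lambda=nL^2$. Cut time into blocks of length $b=\lceil s/n\rceil$.

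> **Algorithm 1: `FIFD-Block Ridge`.** In round $t$, let $\tau$ be the last round of the current block. Predict
> $$\hat y_t=x_t^\top\Phi_{[\tau-s,t-1]}^{-1}\sum_{i=\tau-s}^{t-1}y_ix_i .$$

The algorithm deletes in batches, slightly ahead of the deadline. Write $h_t=x_t^\top\Phi_{[\tau-s,t-1]}^{-1}x_t$.

### 3.2 Error Bound for FIFD-Block Ridge

**Lemma 1.** *Fix any context sequence, and let the noise be as in Assumption 1. With probability at least $1-\delta$,*
$$\sqrt{R_{T,s}}\le\sigma\Big(\sum_{t=s+1}^Th_t\Big)^{1/2}+2nL\|\theta_\star\|\sqrt{T/s}+\sigma\sqrt{15n\log(1/\delta)} .$$

*Proof.* We treat the errors of all rounds as one affine function of the noise. Because no deletion occurs inside a block, its linear part has operator norm $O(\sqrt n)$. See Appendix B.

### 3.3 FIFD-Block Ridge Regret

**Theorem 1** (Regret of FIFD-Block Ridge). *Under Assumption 1, for all $d$, all $T>s\ge1$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
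$$\sqrt{R_{T,s}}\le\sigma\sqrt{\Big(1+\frac7n\Big)\frac{d(T-s)}s}+2nL\|\theta_\star\|\sqrt{\frac Ts}+6\sigma\sqrt{n\log\frac2\delta}.$$

*Proof.* We bound $\sum_th_t$ by a reverse martingale argument and apply Lemma 1. See Appendix B.

**Remarks.** The theorem allows $s<d$ and singular gram matrices, and the algorithm does not need $\sigma$, $\delta$ or $\|\theta_\star\|$. In expectation, the first two terms follow from [2]. The new content is that they hold with high probability at the cost of one additive term.

The proof in [1] works with the quantity $\sqrt{(T-s)R_{T,s}}$. For that quantity, Theorem 1 gives the leading term $\sigma T\sqrt{d/s}$, without $\zeta$ or a logarithm. The least squares bound of [1] has no term in $\|\theta_\star\|$, but Proposition 1 shows that such a term is needed once the eigenvalue condition is dropped.

### 3.4 Noise Recycling Phenomenon

Without deletion, a large prediction error teaches the learner something, so the error is not repeated. Deletion can erase the lesson and leave the cause of the error in memory.

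Suppose the estimate is wrong in a direction $v$. An adversary presents $v+f$ just before the last observations of another direction $f$ expire. Once they expire, the new response is explained by $f$, and the error along $v$ returns. This can be done $\Omega(d)$ times in one window.

**Theorem 2** (Noise Recycling). *There are absolute constants $c,d_0>0$ such that the following holds for $s\ge d\ge d_0$. Let $\theta_\star=0$ and let the noise consist of independent random signs. There is an adaptive choice of contexts with $\|x_t\|\le1$ such that ridge regression on the last $s$ observations, with any data-dependent penalties $0\le\lambda_t\le s/d^2$, has*
$$\mathbb ER_{T,s}\ge c\,d^2\lfloor T/2s\rfloor .$$

*Proof.* See Appendix C.

**Remark.** The case $\lambda_t=0$ is `FIFD-OLS`. On these data `FIFD-Adaptive Ridge` uses $\lambda_t=O(\sqrt{s\log(2d/\delta)})$, so it is covered once $s\gtrsim d^4\log(2d/\delta)$.

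A fixed penalty $\lambda>s/d^2$ does no better when $s\ge d^4$. Take a unit vector $\theta_\star$ and $x_t\equiv\sqrt{\min(\lambda/s,1)}\,\theta_\star$. The squared bias in each round is then at least $1/(4d^2)\ge d^2/(4s)$.

## 4 FIFD-Sandwich Ridge

### 4.1 FIFD-Sandwich Ridge Algorithm

Let $s\ge3$, $b=\lfloor s/3\rfloor$ and $I_k=\{(k-1)b+1,\dots,kb\}$. For each block define
$$\Delta_k=\sum_{t\in I_k}x_tx_t^\top,\qquad \Phi_k=\lambda I+\Delta_k,\qquad F_k(u)=\lambda\|u\|^2+\sum_{t\in I_k}(y_t-\langle x_t,u\rangle)^2 ,$$
and let $\hat\theta_k$ minimize $F_k$.

> **Algorithm 2: `FIFD-Sandwich Ridge`.** At the start of block $k$, compute
> $$Q_k=\Phi_{k-1}\,(2\Phi_{k-1}+\Phi_{k-2})^{-1}\,\Phi_{k-1}.$$
> In round $t\in I_k$, predict $\hat y_t=\langle x_t,u_t\rangle$, where $u_t$ minimizes
> $$\|u-\hat\theta_{k-1}\|_{Q_k}^2+\lambda\|u\|^2+\sum_{i\in I_k,\ i<t}(y_i-\langle x_i,u\rangle)^2 .$$

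The prediction uses three blocks, so the algorithm has memory $s$. Rank-one updates cost $O(d^2)$ per round, plus $O(d^3)$ per block.

The matrix $Q_k$ sets how much the previous estimate is trusted. It equals $\Phi_{k-1}/3$ when $\Phi_{k-1}=\Phi_{k-2}$. It is much smaller in directions where information has just declined.

### 4.2 Pathwise Inequality for FIFD-Sandwich Ridge

For $t\in I_k$, let
$$g_t=x_t^\top\Big(Q_k+\lambda I+\sum_{i\in I_k,\ i<t}x_ix_i^\top\Big)^{-1}x_t ,$$
and put $K=\lceil T/b\rceil$. The next lemma takes the place of a confidence ellipsoid. It makes no assumption on the data.

**Lemma 2** (Pathwise Inequality). *For every $\lambda>0$, every sequence $(x_t,y_t)$, every $T$ and every $\theta\in\mathbb R^d$,*
$$\sum_{t=1}^T\frac{(y_t-\hat y_t)^2}{1+g_t}\le\sum_{t=1}^T(y_t-\langle x_t,\theta\rangle)^2+(K+1)\lambda\|\theta\|^2, \tag{1}$$
$$\sum_{t=1}^T\log(1+g_t)\le4\,\mathcal L_T(b). \tag{2}$$

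*Proof.* In block $k$ the learner pays for moving from $\hat\theta_{k-1}$ to $\hat\theta_k$, while the comparator pays for its distance from $\hat\theta_k$. The matrix $Q_k$ is chosen so that the first total never exceeds the second, which gives (1). The extra potential caused by $Q_k$ is bounded by the information lost between blocks. In total this is at most the information gained, which gives (2). See Appendix D.

### 4.3 FIFD-Sandwich Ridge Regret

Define the bias term
$$\mathcal B_T(\theta)=\sum_{k=1}^K\min_u\Big\{\lambda\|u\|^2+\sum_{t\in I_{k-1}\cup I_k,\ t\le T}\langle x_t,\theta-u\rangle^2\Big\}\le K\lambda\|\theta\|^2 .$$

**Theorem 3** (Regret of FIFD-Sandwich Ridge). *Let $\lambda\ge L^2$. Under Assumption 2, with probability at least $1-\delta$, simultaneously for all $T$,*
$$R_T\le32\sigma^2\mathcal L_T(b)+6\,\mathcal B_T(\theta_\star)+48\sigma^2\log(2/\delta).$$

*Proof.* The algorithm is linear in the responses, so signal and noise can be treated separately. For the noise we combine Lemma 2 with two supermartingales. See Appendix D.

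Shrinking the prediction as in [8, 9] removes the need for a statistical model.

**Corollary 1** (Arbitrary Responses). *Let $\lambda>0$ and $\tilde y_t=\hat y_t/(1+g_t)$. For every sequence with $|y_t|\le Y$, every $T$ and every $\theta$,*
$$\sum_{t=1}^T(y_t-\tilde y_t)^2-\sum_{t=1}^T(y_t-\langle x_t,\theta\rangle)^2\le4Y^2\mathcal L_T(b)+(K+1)\lambda\|\theta\|^2 .$$

The following standard estimates turn these bounds into rates. They are proved with the corollary in Appendix D.

**Lemma 3.** *Let $\lambda\ge L^2$.*

*(a) For all contexts, $\mathcal L_T(b)\le Kd\log(1+b)$.*

*(b) For i.i.d. contexts, $\mathbb E\mathcal L_T(b)\le d\log(1+b)+6dT/s$.*

*(c) If $\sum_{i=t-b}^{t-1}x_ix_i^\top\succeq b\phi^2I$ for all $t>b$, then $\mathcal L_T(b)\le d\log(1+b)+2Kd\log(1+L^2/(d\phi^2))$.*

**Remarks.** By (a), the regret on the instance of Theorem 2 is $O((dT/s)\log s)$. By (b) and Corollary 1, i.i.d. contexts from any bounded distribution allow expected long-run regret $O((Y^2d+L^2\|\theta\|^2)/s)$ per round, even with adversarial responses. Part (c) covers adaptive contexts under an eigenvalue condition of the kind used in [1]. The eigenvalue then enters only through a logarithm, and the long-run rate has no factor $\log s$.

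## 5 Lower Bounds

In this section the noise is $N(0,\sigma^2)$. The first statement uses standard arguments and shows that each term of Theorem 1 is needed.

**Proposition 1.** *Fix $B>0$ and any algorithm with memory $s$. Each of the following holds under Assumption 1 for some $\theta_\star$ with $\|\theta_\star\|\le B$.*

*(a) For any fixed context distribution with nonsingular second moment, $\mathbb ER_{T,s}\ge(1-o(1))\sigma^2d(T-s)/s$ as $s\to\infty$.*

*(b) For some context distribution, $\mathbb ER_{T,s}\ge L^2B^2(T-s)/(e(s+1))$.*

*(c) If $T\ge2s$ and $0<\sigma^2\log\frac1{4\delta}\le2TL^2B^2$, then for some context distribution, $R_{T,s}\ge\frac14\sigma^2\log\frac1{4\delta}$ with probability at least $\delta$.*

The next theorem shows in what sense Theorem 3 is optimal. The competing algorithms may know all contexts in advance.

**Theorem 4** (Optimality on Every Context Sequence). *Let the contexts be deterministic, $\lambda\ge L^2$ and $b=\lfloor s/3\rfloor$.*

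*(a) Draw $\theta_\star\sim N(0,\sigma^2I/\lambda)$. Every algorithm with memory $w$ has $\mathbb ER_T\ge\sigma^2\mathcal L_T(w)$, and $\mathbb E\mathcal B_T(\theta_\star)\le2\sigma^2\mathcal L_T(b)$. Hence the first two terms in Theorem 3 have mean at most $44$ times the least expected regret attainable with memory $b$.*

*(b) On every context sequence, `FIFD-Sandwich Ridge` satisfies*
$$\mathbb ER_T\le C\big(\sigma^2\mathcal L_T(s)+\lambda\|\theta_\star\|^2\lceil T/s\rceil+\sigma^2\big)\quad\text{for all }\theta_\star\text{ and }T \tag{3}$$
*with $C=O(\log s)$.*

*(c) Let $p\ge2$ be an integer, $s=p^3$, $d=p+1$, $\sigma=1$ and $\lambda=L^2=2$. There is a context sequence on which no algorithm with memory $s$ satisfies (3) with $C<\frac19\log(1+p/2)$.*

*Proof.* Part (a) is a Bayes risk calculation, and (b) compares the two potentials. Part (c) uses the mechanism of Section 3.4, with one large coordinate of $\theta_\star$ in place of the noise. See Appendix E, which also proves Proposition 1.

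## 6 Discussion and Conclusion

The window potential determines the cost of forgetting in linear regression. With three times the memory and a constant factor in regret, a learner can match the Bayes rate of any context sequence while also tolerating adaptive contexts. A shrunken version has the same guarantee for arbitrary bounded responses. At equal memory, the factor is $\Theta(\log s)$.

We do not know the smallest memory ratio that allows a constant factor under Assumption 2. Theorem 4 rules out ratio $1$, and Theorem 3 shows that ratio $3$ suffices. The numerical constants in Theorem 3 have not been optimized.

---

# Supplement

## A Two Auxiliary Lemmas

The first lemma is a standard identity for recursive least squares [9, 12].

**Lemma 4.** *Let $f_0\ge0$ be a quadratic function with Hessian $2A_0\succ0$. Put $f_j(u)=f_{j-1}(u)+(y_j-\langle x_j,u\rangle)^2$ and $A_j=A_{j-1}+x_jx_j^\top$. Let $\hat y_j=\langle x_j,\arg\min f_{j-1}\rangle$ and $h_j=x_j^\top A_{j-1}^{-1}x_j$. Then*
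$$\sum_{j=1}^r\frac{(y_j-\hat y_j)^2}{1+h_j}\le\min f_r,\qquad\sum_{j=1}^r\log(1+h_j)=\log\frac{\det A_r}{\det A_0}.$$

*Proof.* Completing the square gives $\min f_j-\min f_{j-1}=(y_j-\hat y_j)^2/(1+h_j)$. The matrix determinant lemma gives $\det A_j=(1+h_j)\det A_{j-1}$. Both relations telescope. ∎

For the second lemma, fix $T$ and replace all later data by zero. Define $I_k,\Delta_k,\Phi_k$ and $K$ as in Section 4, with an arbitrary block length $w$. Set
$$\Psi_k=\lambda I+\Delta_{k-1}+\Delta_k,\qquad a_k=\log\frac{\det\Psi_k}{\det\Phi_{k-1}},\qquad a_k'=\log\frac{\det\Psi_k}{\det\Phi_k}.$$
Both $a_k$ and $a_k'$ are nonnegative, and $a_0'=0$.

**Lemma 5.**
$$\sum_{k=1}^Ka_k'\le\sum_{k=1}^Ka_k\le\mathcal L_T(w),\qquad\sum_{k=1}^K\operatorname{tr}(I-\lambda\Psi_k^{-1})\le2\mathcal L_T(w).$$

*Proof.* Since $\Phi_0=\lambda I$, we have $\sum_k(a_k-a_k')=\log\det\Phi_K-\log\det\Phi_0\ge0$. By Lemma 4,
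$$a_k=\sum_{t\in I_k}\log\big(1+x_t^\top\Phi_{[(k-2)w+1,\,t-1]}^{-1}x_t\big).$$
Each interval here contains $[t-w,t-1]$, so $\sum_ka_k\le\mathcal L_T(w)$.

Finally, $\Phi_{k-1}+\Phi_k=\Psi_k+\lambda I$. Concavity of $\log\det$ gives
$$a_k+a_k'\ge-2\log\det\frac{I+\lambda\Psi_k^{-1}}2\ge\operatorname{tr}(I-\lambda\Psi_k^{-1}),$$
where the last step uses $-\log x\ge1-x$. Summing over $k$ finishes the proof. ∎

## B FIFD-Block Ridge Regret

Consider the blocks that meet $[s+1,T]$. There are at most $(T-s)/b+2\le nT/s$ of them. Call $[\tau-s,\tau]$ the *run* of the block ending at $\tau$. All runs consist of positive rounds.

Since $nb\ge s$, runs whose indices differ by at least $n+1$ are disjoint. In particular, each round lies in at most $n+1$ runs. The predictions in a block are those of recursive ridge regression started at the beginning of its run. Along a run, every $h_j$ is at most $L^2/\lambda=1/n\le1/2$.

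**Proof of Lemma 1.** By linearity, the vector of errors $\hat y_t-\langle x_t,\theta_\star\rangle$ for $s<t\le T$ equals $\beta+A\epsilon$. Here $\beta$ is the error on noiseless responses, and the matrix $A$ depends only on the contexts.

*Bias.* Apply Lemma 4 to noiseless responses along a run, with $f_0(u)=\lambda\|u\|^2$. The squared errors in the run sum to at most $\frac32\lambda\|\theta_\star\|^2$. Hence $\|\beta\|^2\le\frac32n^2L^2\|\theta_\star\|^2T/s$.

*Operator norm.* We use the energy argument of Hassibi and Kailath [13]. Feed any response vector $z$ to a run, and let $\hat z$ be the predictions. Lemma 4 and $\min f_r\le f_r(0)$ give $\|z-\hat z\|^2\le\frac32\|z\|^2$, so $\|\hat z\|^2\le5\|z\|^2$. Summing over runs gives $\|A\|_{\rm op}^2\le5(n+1)\le15n/2$.

*Frobenius norm.* Row $t$ of $A$ has squared norm $\sum_{i=\tau-s}^{t-1}(x_t^\top\Phi_{[\tau-s,t-1]}^{-1}x_i)^2\le h_t$. So $\|A\|_F^2\le\sum_th_t$.

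By [14], if $\mathbb Ee^{\langle\alpha,\epsilon\rangle}\le e^{\sigma^2\|\alpha\|^2/2}$ for all vectors $\alpha$, then with probability at least $1-\delta$,
$$\|A\epsilon\|\le\sigma\|A\|_F+\sigma\|A\|_{\rm op}\sqrt{2\log(1/\delta)}.$$
The triangle inequality completes the proof. ∎

**Proof of Theorem 1.** We bound $\sum_th_t$ using the reverse martingale idea of [15]. Fix a run and relabel its contexts as $x_1,\dots,x_{s+1}$. Put
$$A_j=\lambda I+\sum_{i\le j}x_ix_i^\top,\qquad \ell_j=x_j^\top A_j^{-1}x_j=\frac{h_j}{1+h_j},\qquad \mathcal G_j=\sigma(A_j,x_{j+1},\dots,x_{s+1}).$$
The variables $\ell_{j+1},\ell_{j+2},\dots$ are $\mathcal G_j$-measurable. By exchangeability,
$$\mathbb E[\ell_j\mid\mathcal G_j]=\tfrac1j\operatorname{tr}(I-\lambda A_j^{-1})\le d/j .$$

Since $0\le\ell_j\le1/n$, we have $e^{\ell_j}\le1+(1+1/n)\ell_j$. Rounds of the block itself have $j\ge s-b+2\ge s(1-1/n)$. For these rounds,
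$$\mathbb E[e^{\ell_j-\mu}\mid\mathcal G_j]\le1,\qquad\text{where }\mu=\frac{1+1/n}{1-1/n}\cdot\frac ds .$$
Condition successively, starting from the smallest $j$. This shows $\mathbb E\exp\sum_t(\ell_t-\mu)\le1$, where $t$ ranges over the part of the block in $[s+1,T]$.

Group the blocks by their index modulo $n+1$. Runs in one group are disjoint and hence independent. Hölder's inequality across the groups gives
$$\mathbb E\exp\Big(\frac1{n+1}\sum_{t=s+1}^T(\ell_t-\mu)\Big)\le1. \tag{4}$$

Now use Markov's inequality, $h_t\le(1+1/n)\ell_t$, and $(1+1/n)^2/(1-1/n)\le1+7/n$. With probability at least $1-\delta/2$,
$$\sum_{t=s+1}^Th_t\le\Big(1+\frac7n\Big)\frac{d(T-s)}s+\frac94\,n\log\frac2\delta .$$
Apply Lemma 1 conditionally on the contexts, at level $\delta/2$. The theorem follows because $3/2+\sqrt{15}<6$. ∎

## C Noise Recycling Example

**Proof of Theorem 2.** Let $p=\lfloor d/2\rfloor$ and $m=\lfloor s/d\rfloor$. Then $2pm\le s$ and $p\lambda_t\le s/(2d)\le m$. Take orthonormal vectors $e_1,\dots,e_p,f_1,\dots,f_p$. The adversary repeats the following period of $2s$ rounds, with all unspecified contexts equal to zero.

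1. In rounds $1,\dots,pm$, present $m$ copies each of $f_1,\dots,f_p$, in this order.
2. In rounds $pm+1,\dots,2pm$, present $m$ copies each of $e_1,\dots,e_p$. Let $\bar\epsilon=\frac1m\sum_ty_tx_t$ over these rounds. Put $v=\bar\epsilon/\|\bar\epsilon\|$, or $v=e_1$ if $\bar\epsilon=0$.
3. In round $s+(j-1)m+i$, for $1\le j\le p$ and $1\le i\le m$, present $(v+f_j)/\sqrt2$.

Note that $\mathbb E\|\bar\epsilon\|^2=p/m$.

Fix a round $t$ of step 3 with $i\le\lceil m/2\rceil$. Its window contains all of step 2 and all earlier rounds of step 3. It contains $m-i+1\ge m/2$ copies of $f_j$, and no copy of $f_l$ for $l<j$. Let $\Phi$ be its gram matrix plus $\lambda I$, where $\lambda=\lambda_t$. With $\Phi^+$ the pseudo-inverse,
$$\hat y_t=m\,(x_t^\top\Phi^+v)\,\|\bar\epsilon\|+Z,$$
where $Z$ is the contribution of the responses outside step 2.

*The main term.* The vector $m\Phi^+v$ minimizes $u^\top\Phi u-2m\langle v,u\rangle$. Write $a=\langle v,u\rangle$ and $c_l=\langle f_l,u\rangle$ for $l\le j$. The other coordinates decouple, which leaves
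$$(m+\lambda)a^2-2ma+\sum_{l<j}\Big[\frac m2(a+c_l)^2+\lambda c_l^2\Big]+\frac{i-1}2(a+c_j)^2+(m-i+1+\lambda)c_j^2 .$$
Minimizing over $c_l$ turns each bracket into a multiple of $a^2$ with coefficient in $[0,\lambda]$. The terms involving only $a$ become $(m+\omega)a^2-2ma$, with $0\le\omega\le p\lambda\le m$. Solving for the two remaining variables gives
$$a+c_j=\frac{m/(m+\omega)}{1+\nu(i-1)/2},\qquad\nu=\frac1{m+\omega}+\frac1{m-i+1+\lambda}\le\frac3m .$$
So $a+c_j\ge2/7$, and $(m\,x_t^\top\Phi^+v)^2\ge2/49$.

*The remainder.* The response $y_r$ has weight $x_t^\top\Phi^+x_r$. Since $\Phi\succeq mvv^\top+\frac m2f_jf_j^\top$, the squared weights sum to at most $x_t^\top\Phi^+x_t\le3/(2m)$.

Outside step 2, the weights are supported on three deterministic sets of rounds:

- the remaining copies of $f_j$;
- the rounds of step 3 with the current index $j$;
- the rounds of step 3 with smaller indices.

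By symmetry the weights are constant on each set. Cauchy–Schwarz therefore gives, for every value of $\lambda_t$,
$$Z^2\le\frac3{2m}\sum_S\frac1{|S|}\Big(\sum_{r\in S}\epsilon_r\Big)^2,$$
where $S$ ranges over the nonempty sets. Hence $\mathbb EZ^2\le9/(2m)$.

Using $(x+z)^2\ge x^2/2-z^2$, we get $\mathbb E\hat y_t^2\ge(p/49-9/2)/m$. Each period has at least $pm/2$ such rounds. For large $d$ it contributes at least $\frac p2(\frac p{49}-\frac92)\ge cd^2$. ∎

## D FIFD-Sandwich Ridge Regret

For a fixed $T$, replace all later data by zero. This does not affect the predictions up to round $T$. Write $D_k=\Phi_k^{-1}$, so that
$$Q_k^{-1}=2D_{k-1}+D_{k-1}\Phi_{k-2}D_{k-1}. \tag{5}$$

**Lemma 6** (Sandwich Inequality). *For all $z_0,\dots,z_K\in\mathbb R^d$,*
$$\sum_{k=1}^K\|z_k-z_{k-1}\|^2_{(Q_k^{-1}+D_k)^{-1}}\le\sum_{k=0}^K\|z_k\|^2_{\Phi_k}.$$

*Proof.* Call the left side $S$. Put $v_k=(Q_k^{-1}+D_k)^{-1}(z_k-z_{k-1})$ for $1\le k\le K$, and $v_0=v_{K+1}=0$. Summation by parts gives
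$$S=\sum_{k=1}^K\|v_k\|^2_{Q_k^{-1}+D_k}=\sum_{k=0}^K\langle v_k-v_{k+1},z_k\rangle .$$
Since $-2\langle v_k,D_kv_{k+1}\rangle\le\|v_k\|^2_{D_{k-1}}+\|D_kv_{k+1}\|^2_{\Phi_{k-1}}$, we have
$$\|v_k-v_{k+1}\|^2_{D_k}\le\|v_k\|^2_{D_k+D_{k-1}}+\|v_{k+1}\|^2_{D_k+D_k\Phi_{k-1}D_k}.$$
Sum over $0\le k\le K$. By (5), the matrix attached to $v_k$ on the right is $Q_k^{-1}+D_k$. Thus $\sum_k\|v_k-v_{k+1}\|^2_{D_k}\le S$. Cauchy–Schwarz now gives $S\le S^{1/2}(\sum_k\|z_k\|_{\Phi_k}^2)^{1/2}$. ∎

**Proof of Lemma 2.** *Inequality (1).* We have $F_k(u)=F_k(\hat\theta_k)+\|u-\hat\theta_k\|^2_{\Phi_k}$. Lemma 4 applied in block $k$ gives
$$\sum_{t\in I_k}\frac{(y_t-\hat y_t)^2}{1+g_t}\le\min_u\big\{\|u-\hat\theta_{k-1}\|^2_{Q_k}+F_k(u)\big\}=F_k(\hat\theta_k)+\|\hat\theta_k-\hat\theta_{k-1}\|^2_{(Q_k^{-1}+D_k)^{-1}}. \tag{6}$$
Sum over $k$ and apply Lemma 6 with $z_k=\hat\theta_k-\theta$. Since $F_0(\hat\theta_0)=0$, the total is at most
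$$\sum_{k=0}^K\big(F_k(\hat\theta_k)+\|\hat\theta_k-\theta\|^2_{\Phi_k}\big)=\sum_{k=0}^KF_k(\theta).$$
This is the right side of (1).

*Inequality (2).* Put $U=D_{k-1}^{1/2}\Delta_kD_{k-1}^{1/2}$ and $W=D_{k-1}^{1/2}\Delta_{k-2}D_{k-1}^{1/2}$. By (5),
$$\Phi_{k-1}^{1/2}Q_k^{-1}\Phi_{k-1}^{1/2}=2I+\lambda D_{k-1}+W\preceq3(I+W).$$
Lemma 4 and monotonicity of the determinant give
$$\begin{aligned}\prod_{t\in I_k}(1+g_t)&=\det\big(I+(Q_k+\lambda I)^{-1}\Delta_k\big)\le\det\big(I+3(I+W)U\big)\\&=\det(I+W)\det\big((I+W)^{-1}+3U\big)\le\det(I+W)\det(I+U)^3 .\end{aligned}$$
Here $\log\det(I+U)=a_k$ and $\log\det(I+W)=a_{k-1}'$. Take logarithms, sum over $k$, and apply Lemma 5. ∎

**Proof of Theorem 3.** For the realized contexts, the algorithm is linear in the responses. Thus $\hat y_t-\langle x_t,\theta_\star\rangle=\beta_t+\xi_t$. Here $\beta_t$ is the error when the responses are $\langle x_i,\theta_\star\rangle$, and $\xi_t$ is the prediction when the responses are $\epsilon_i$.

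Let $\rho_t=1/(1+g_t)$. Since $g_t\le L^2/\lambda\le1$, we have $\rho_t\in[1/2,1]$. Both $\xi_t$ and $\rho_t$ are $\mathcal F_{t-1}$-measurable.

*Bias.* By (5), $Q_k\preceq\Phi_{k-1}/2$, so $\|u-\hat\theta_{k-1}\|^2_{Q_k}\le F_{k-1}(u)/2$. Applying (6) to the noiseless responses gives
$$\sum_{t\le T}\beta_t^2\le2\sum_{k=1}^K\min_u\big\{\tfrac12F_{k-1}(u)+F_k(u)\big\}\le3\mathcal B_T(\theta_\star).$$

*Noise.* We pass from a loss bound to an estimation bound in the manner of [16]. Apply (1) to the responses $\epsilon_t$ with $\theta=0$, and expand the square:
$$\sum_{t\le T}\rho_t\xi_t^2\le2\sum_{t\le T}\rho_t\xi_t\epsilon_t+\sum_{t\le T}(1-\rho_t)\epsilon_t^2. \tag{7}$$
Averaging the bound of Assumption 2 over a Gaussian $\alpha$ gives $\mathbb E[e^{\gamma\epsilon_t^2/(2\sigma^2)}\mid\mathcal F_{t-1}]\le(1-\gamma)^{-1/2}$ for $0\le\gamma<1$. Hence
$$\exp\sum_{t\le T}\Big(\frac{\rho_t\xi_t\epsilon_t}{2\sigma^2}-\frac{\rho_t^2\xi_t^2}{8\sigma^2}\Big)\quad\text{and}\quad\exp\sum_{t\le T}\Big(\frac{(1-\rho_t)\epsilon_t^2}{2\sigma^2}-\frac{\log(1+g_t)}2\Big)$$
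are supermartingales started at $1$. By Ville's inequality, with probability at least $1-\delta$ both stay below $2/\delta$ for all $T$. On this event, using (2),
$$2\sum_{t\le T}\rho_t\xi_t\epsilon_t\le\frac12\sum_{t\le T}\rho_t\xi_t^2+4\sigma^2\log\frac2\delta,\qquad\sum_{t\le T}(1-\rho_t)\epsilon_t^2\le4\sigma^2\mathcal L_T(b)+2\sigma^2\log\frac2\delta .$$
Substituting in (7) and using $\rho_t\ge1/2$ gives
$$\sum_{t\le T}\xi_t^2\le16\sigma^2\mathcal L_T(b)+24\sigma^2\log(2/\delta).$$
The theorem follows from $R_T\le2\sum_t\beta_t^2+2\sum_t\xi_t^2$. ∎

**Proof of Corollary 1.** Expanding both sides shows that
$$\Big(y-\frac{\hat y}{1+g}\Big)^2=\frac{(y-\hat y)^2}{1+g}+\frac{g\,y^2}{1+g}-\frac{g\,\hat y^2}{(1+g)^2}.$$
Drop the last term, use $g/(1+g)\le\log(1+g)$, and apply (1) and (2). ∎

**Proof of Lemma 3.** (a) The window of each $t\in I_k$ contains the earlier rounds of $I_k$. By Lemma 4, the block contributes at most $\log\det(\Phi_k/\lambda)\le d\log(1+b)$.

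(b) Use (a) for the first block. For $t>b$, let $h=x_t^\top\Phi_{[t-b,t-1]}^{-1}x_t\le1$. Then
$$\log(1+h)\le\frac{2h}{1+h}=2x_t^\top\Phi_{[t-b,t]}^{-1}x_t .$$
By exchangeability, the right side has mean at most $2d/(b+1)\le6d/s$.

(c) For $t\in I_k$ with $k\ge2$, we have $\Phi_{[t-b,t-1]}\succeq\frac12(b\phi^2I+\sum_{i\in I_k,\,i<t}x_ix_i^\top)$. By Lemma 4 and $\log(1+2x)\le2\log(1+x)$, the block contributes at most $2\log\det(I+\Delta_k/(b\phi^2))$. Since $\operatorname{tr}\Delta_k\le bL^2$, this is at most $2d\log(1+L^2/(d\phi^2))$. ∎

## E Proofs of the Lower Bounds

**Proof of Proposition 1.** (a) Let $\Sigma=\mathbb Ex_tx_t^\top$. Fix a smooth prior supported in the ball of radius $B$, with finite Fisher information matrix $J$. By the Van Trees inequality [17], every estimator based on $s$ observations has Bayes mean squared error matrix at least $(s\Sigma/\sigma^2+J)^{-1}$.

The Bayes prediction is the inner product of $x_t$ with the posterior mean, and $x_t$ is independent of the window. So each round costs at least
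$$\operatorname{tr}\big(\Sigma(s\Sigma/\sigma^2+J)^{-1}\big)=(1-o(1))\sigma^2d/s .$$

(b) Let $x_t=Le_1$ with probability $1/(s+1)$, and $x_t=0$ otherwise. Let $\theta_\star=\pm Be_1$ with a random sign. With probability at least $1/(e(s+1))$, $x_t$ is nonzero and all contexts in the window are zero. The conditional expected squared error is then at least $L^2B^2$.

(c) Let $x_t\equiv Le_1$ and $\theta_\star=\pm\alpha e_1$, where $2TL^2\alpha^2=\sigma^2\log\frac1{4\delta}$. For any predictions, the regrets under the two signs add up to at least $2(T-s)L^2\alpha^2$. So one of them is at least $(T-s)L^2\alpha^2\ge\frac14\sigma^2\log\frac1{4\delta}$.

The two laws of the data have relative entropy $\log\frac1{4\delta}$. The Bretagnolle–Huber inequality gives $P_+(E)+P_-(E^c)\ge2\delta$ for every event $E$. Take $E$ to be the event that the regret under the positive sign reaches the threshold. ∎

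**Proof of Theorem 4.** (a) Given a window of length $w$, the posterior covariance of $\theta_\star$ is $\sigma^2\Phi_{[t-w,t-1]}^{-1}$. Round $t$ therefore costs at least $\sigma^2x_t^\top\Phi_{[t-w,t-1]}^{-1}x_t$, which gives the first claim.

The $k$-th minimum in $\mathcal B_T(\theta)$ equals $\lambda\theta^\top(I-\lambda\Psi_k^{-1})\theta$. Its prior mean is $\sigma^2\operatorname{tr}(I-\lambda\Psi_k^{-1})$, and Lemma 5 gives the second claim.

(b) Define $\Phi_k$ and $\Psi_k$ for blocks of length $s$. Each such block splits into at most five intervals of length at most $b$. As in Lemma 3(a), this gives
$$\mathcal L_T(b)\le5\sum_k\log\det(\Phi_k/\lambda).$$
The sum on the right is the potential paid by restarting every $s$ rounds.

The eigenvalues of $\Phi_k/\lambda$ have the form $1+x$ with $0\le x\le s$. For such $x$,
$$\log(1+x)\le\big(1+\log(1+s)\big)\frac x{1+x}.$$
Since $\Phi_k\preceq\Psi_k$, Lemma 5 yields
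$$\mathcal L_T(b)\le10\big(1+\log(1+s)\big)\mathcal L_T(s).$$
Integrating the tail bound of Theorem 3 and using $\lceil T/b\rceil\le5\lceil T/s\rceil$ proves (3).

(c) Let $e,f_1,\dots,f_p$ be orthonormal, and put $m=p^2$. Divide time into epochs of length $s=pm$, each consisting of $p$ bursts of length $m$. Burst $j$ has context $f_j$ in odd epochs and $f_j+e/p$ in even epochs.

Consider the $i$-th round $t$ of burst $j$, in any epoch after the first. Its window contains $i-1$ copies of $x_t$. It also contains $m-i+1$ copies of the other version $x'$ of this context, and $x_t-x'=\pm e/p$. For each $l\ne j$, it contains only one version of the context of burst $l$.

*The potential.* Let $h=x_t^\top\Phi_{[t-s,t-1]}^{-1}x_t$. If $i-1\ge m/2$, then $h\le2/m$. Otherwise the window has at least $m/2$ copies of $x'$, and
$$h\le2\cdot\frac2m+\frac2{\lambda p^2}=\frac5m .$$
So each epoch after the first adds at most $5p$ to $\mathcal L_T(s)$.

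*The Bayes risk.* Draw the coordinates of $\theta_\star$ independently, with $\langle e,\theta_\star\rangle\sim N(0,p)$ and $\langle f_l,\theta_\star\rangle\sim N(0,1)$. Then $\lambda\mathbb E\|\theta_\star\|^2=4p$.

Reveal to the learner the noiseless responses of the $p$ distinct contexts in the window other than $x_t$. This can only lower the Bayes risk. Each of them involves a different $f_l$, so each adds at most $p^{-2}$ to the posterior precision of $\langle e,\theta_\star\rangle$. That precision is therefore at most $2/p$.

Since $\langle x',\theta_\star\rangle$ is now known, the precision of $\langle x_t,\theta_\star\rangle$ is at most $2p$. The $i-1$ noisy observations of the current burst raise it to at most $2p+i-1$. Each epoch after the first thus costs at least
$$p\sum_{i=1}^{p^2}\frac1{2p+i-1}\ge p\log(1+p/2).$$

Average (3) over the prior, divide by $T/s$, and let $T\to\infty$. We obtain $p\log(1+p/2)\le9Cp$. ∎

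## F Removing the Round Index

Following Schneider and Vodrahalli [10], average the predictions over the $b$ possible alignments of the blocks. The resulting rule depends only on $x_t$ and the window, and it costs $b$ times as much to compute.

Theorem 1 holds unchanged, because Appendix B allows any alignment. Averaging replaces $\beta$ and $A$ by their averages, and the three norms used there are convex. Inequality (4) passes to the averaged sum by Jensen's inequality.

For Theorem 3 and Corollary 1, number the blocks so that $I_1$ contains round $1$. This increases $K$ by at most one, and the pathwise inequalities hold for each alignment. Apply Ville's inequality to the average of the supermartingales over alignments, which dominates the exponential of the average exponent. By convexity of the square, both statements hold for the averaged predictions, with $K+1$ in place of $K$ and with $\mathcal B_T$ averaged over alignments.
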